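\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\post}{\pi_{\mathrm{post}}}
\newcommand{\marg}{\pi_{\mathrm{marg}}}
\newcommand{\joint}{\pi_{\mathrm{joint}}}
\newcommand{\prior}{\pi_{\mathrm{prior}}}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf How Many Posteriors Pass Simulation-Based Calibration Checking?\\ An Exact Classification for Discrete Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incorrect posteriors can pass simulation-based calibration checking (SBC). We ask how many do. For a model with $m$ parameter values, $n$ possible datasets and positive joint probabilities, the number is finite. We show that the passing posteriors are exactly the Kullback--Leibler projections of the true posterior onto patterns of equalities among cumulative probabilities. These patterns are the multiple alignments of $n$ sequences of length $m-1$. In a generic model each alignment gives a different posterior, so the count is the same for every test quantity that orders the parameter values. It is $\binom{2m-2}{m-1}$ for two datasets and a coefficient of an explicit rational function in general. The classification extends to arbitrary data spaces under an integrability condition that cannot be dropped. We also prove that $n(m-1)$ posterior draws exclude everything that infinitely many draws exclude, while fewer draws generically let a continuum of posteriors pass. For generic models we determine which sets of test quantities leave only the true posterior, and we show that adding a check of the data-averaged posterior leaves exactly the posteriors given a summary of the data.
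\end{abstract}

\section{Introduction}

Simulation-based calibration checking (SBC; \citealp{cook,talts}) tests a posterior computation by asking whether simulated parameter values have uniform ranks among the draws that the computation returns. We study the version of \citet{modrak}, which allows test quantities to depend on the data and breaks ties at random. The second feature makes it applicable to discrete parameters.

A model consists of a joint distribution $\joint$ of data $y\in Y$ and a parameter $\theta\in\Theta$. Its marginals are $\marg$ and $\prior$, and its posterior is $\post$. A computation is described by a \emph{posterior family} $\phi$, which assigns a distribution $\phi(\cdot|y)$ on $\Theta$ to each dataset.

\subsection{Two checks of a posterior family}

One SBC simulation draws $(y,\tilde\theta)\sim\joint$ and then $M$ independent values $\theta_1,\dots,\theta_M\sim\phi(\cdot|y)$. Given a test quantity $f:\Theta\times Y\to\mathbb R$, it records the rank of $f(\tilde\theta,y)$ among the $f(\theta_i,y)$, with ties resolved uniformly at random. The family \emph{passes $M$-sample SBC} if this rank is uniform on $\{0,\dots,M\}$. \emph{Continuous SBC} is the limiting check as $M\to\infty$.

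A different check asks for a correct \emph{data-averaged posterior} \citep{geweke}:
\begin{equation}
\int_Y \marg(\mathrm dy)\,\phi(\theta|y)=\prior(\theta)\quad\text{for all }\theta.
\label{eq:dap}
\end{equation}
For a summary statistic $t$, we call $\phi(\theta|y)=\Pr(\tilde\theta=\theta\mid t(y))$ a \emph{partial posterior}. The prior and the true posterior are the two extreme cases. Every partial posterior satisfies \eqref{eq:dap} and passes SBC for test quantities that do not involve the data \citep[Theorem~7]{modrak}.

\subsection{The counting question}

\citet{modrak} solve the SBC equations for a single Bernoulli observation. With a continuous success probability, the solutions depend on a free function (their Example~1). When the success probability takes two values, only the prior and the true posterior remain (their Example~6). They remark that discreteness can impose structure on the set of solutions.

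This leaves open what the structure is. Three parameter values might bring back a continuum, or the partial posteriors might remain the only solutions. We show that neither happens. The solutions can be listed in every finite model with positive probabilities. For example, a generic model with three datasets and five parameter values has exactly $20\,251$ of them when the test quantity is the parameter, and only five are partial posteriors. Having the list lets us settle how many draws are needed, which test quantities should be combined, and what \eqref{eq:dap} adds to SBC.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:theory} states the results, Section~\ref{sec:cases} applies them to two small models, and Section~\ref{sec:conclusions} discusses their use and limits.

\section{Related work}
\label{sec:related}

The relevant literature concerns the validation of Bayesian computation, the calibration of forecasts, and some problems outside statistics that lead to the same equations.

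\subsection{SBC-like checks}

\citet{saad} study ranks with random tie-breaking for one discrete distribution. This is the case of a single possible dataset, where uniform ranks for all $M$ identify the distribution. With several datasets, errors can cancel. \citet[Theorem~6]{modrak} show that each wrong family is detected by a test quantity built from that family and the true posterior. \citet{lemos} and \citet{chen} obtain sufficient conditions for correctness from infinite classes of test quantities, and \citet{yao} learn a classifier. These results explain how a wrong family can be detected. They do not describe the families that survive a given check.

\subsection{Forecast calibration}

For the test quantity $\theta$, continuous SBC is known to forecasters as probabilistic calibration. Condition \eqref{eq:dap} is marginal calibration, and being a partial posterior is auto-calibration. The closest result to ours is Theorem~2.11 of \citet{ranjan}: for binary outcomes, probabilistic calibration is equivalent to auto-calibration. \citet[Example~2.4]{resin} show that with three outcomes, even probabilistic and marginal calibration together do not imply auto-calibration. \citet{hierarchies} develop further hierarchies of calibration notions for discrete outcomes. We know of no earlier finiteness theorem or enumeration with several datasets and three or more outcomes.

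The connection between calibration and optimality under post-processing is established for continuous forecasts \citep{graziani} and binary predictions \citep{blasiok}. We use the same idea to show that projections pass SBC.

\subsection{Networks, censoring and alignments}

For a fixed pattern of equalities, our equations turn out to describe an electrical network with a prescribed energy on each edge. \citet[Theorems~1 and~2]{abrams} prove that such a network has one solution for each compatible orientation, found by maximizing a weighted product of voltage drops. In finite models, existence and uniqueness for a single pattern is therefore a case of their result. The equations can also be read as the self-consistency equations for interval-censored data \citep{turnbull}.

The patterns are the effective multiple alignments of sequence analysis. \citet{dress} count them by a recursion, with a closed form for two sequences. Our generating function is an instance of the inversion formula of \citet{cartier}, and we claim no novelty for counting alignments. The contribution here is their correspondence with the solutions of SBC and the consequences of that correspondence.

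\section{Theoretical results}
\label{sec:theory}

We give the statements and their interpretation here. The proofs are in Appendix~A, and Appendix~B shows that two of the hypotheses are needed.

Throughout, $\Theta=\{1,\dots,m\}$ with $m\ge2$, the space $Y$ is standard Borel, and $\post(\theta|y)>0$ for all $\theta,y$. All functions are Borel, and families that agree for almost every $y$ are identified. A \emph{finite model} has $|Y|=n<\infty$ and $\joint(y,\theta)>0$ everywhere.

Test quantities are assumed to be one-to-one in $\theta$ for each $y$. Ties between draws still occur, because $\Theta$ is finite. An $m$-valued test quantity on a larger parameter space is covered by treating its value as the parameter. The conclusions then concern the distribution of that value.

\begin{definition}[Cuts, continuous rank]
Fix $f$ and $\phi$. For each $y$, list $\Theta$ in increasing order of $f(\cdot,y)$. Let $\ell_j(y)$ and $p_j(y)$ be the probabilities of the $j$th element under $\phi$ and $\post$. Put
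\[
a_0(y)=0,\qquad a_j(y)=\ell_1(y)+\dots+\ell_j(y).
\]
The \emph{cuts} of $\phi$ are the values of $a$ on $Z=Y\times\{1,\dots,m-1\}$. The family is \emph{positive} if every $\ell_j$ is positive.

Let $(y,\tilde\theta)\sim\joint$, let $J$ be the position of $\tilde\theta$ in the list, and let $U$ be independent and uniform on $[0,1]$. The \emph{continuous rank} is
\[
R=U a_{J-1}(y)+(1-U)a_J(y).
\]
We say that $\phi$ \emph{passes SBC for $f$} if $R$ is uniform on $[0,1]$. This is continuous SBC as defined by \citet{modrak}.
\end{definition}

Expectations below are over $(y,\tilde\theta,U)$.

\begin{definition}[Flat, projection]
Let $\phi^0$ be a positive family with cuts $a^0$. Its \emph{flat} $F_f(\phi^0)$ consists of all positive families whose cuts have the form $g\circ a^0$ for some function $g$, not necessarily monotone. The \emph{projection} $\Pi(F)$ onto a flat $F$ is the minimizer over $\phi\in F$ of
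\[
\KL(\phi)=\E\log\frac{\post(\tilde\theta|y)}{\phi(\tilde\theta|y)}.
\]
\end{definition}

Thus a flat requires certain cuts to be equal and leaves their common values free. The equal cuts may belong to different positions $j$ in different datasets.

\subsection{Classification of passing families}

\begin{theorem}[Passing families are projections]
\label{th:class}
Fix a test quantity $f$.
\begin{enumerate}
\item If a flat $F$ contains a family with finite $\KL$, then $\Pi(F)$ exists, is unique, and passes SBC for $f$.
\item If $\phi$ passes SBC for $f$ and
\begin{equation}
\E\big[1/\phi(\tilde\theta|y)\big]<\infty,
\label{eq:int}
\end{equation}
then $\phi=\Pi(F_f(\phi))$.
\end{enumerate}
In a finite model, every flat satisfies the hypothesis of part~1 and every passing family satisfies \eqref{eq:int}.
\end{theorem}

In words, a passing family must be as accurate as its own equalities allow. Conversely, in a finite model any consistent set of equalities can be imposed without SBC noticing. The expectation in \eqref{eq:int} equals $m$ for the true posterior. For infinite $Y$ the condition cannot be omitted (Example~\ref{ex:cantor}).

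The network interpretation explains the theorem. Take the distinct cuts, together with $0$ and $1$, as vertices. Each pair $(y,j)$ gives an edge from $a_{j-1}(y)$ to $a_j(y)$ carrying the current $\marg(y)p_j(y)/\ell_j(y)$. The density of $R$ at $x$ is the total current crossing level $x$. It is constant exactly when current is conserved at each interior vertex, so errors in different datasets can cancel only where they share a vertex.

\begin{corollary}[Distinct cuts]
\label{co:distinct}
If $\phi$ passes SBC for $f$, satisfies \eqref{eq:int}, and has pairwise distinct cuts, then $\phi=\post$.
\end{corollary}

\subsection{The number of passing families}

The remaining results concern finite models.

\begin{definition}[Alignment, generic model]
An \emph{alignment} is a partition $P$ of $Z$ into the level sets of the cuts of some positive family. The flat of that family, written $F_f(P)$, consists of the positive families whose cuts are constant on each class of $P$. The number of alignments depends only on $n$ and $m$, and we denote it by $A(n,m)$.

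A statement holds for \emph{generic} models if it holds outside a closed Lebesgue-null subset of the open simplex of joint distributions. Our exceptional sets depend only on $n$ and $m$. The statements therefore cover test quantities that depend on the model, such as the likelihood.
\end{definition}

\begin{theorem}[Enumeration]
\label{th:count}
In a finite model, the families passing SBC for $f$ are exactly the projections $\Pi(F_f(P))$, where $P$ ranges over the alignments. There are at most $A(n,m)$ of them, and in a generic model there are exactly $A(n,m)$.

The number $A(n,m)$ is the coefficient of $\prod_{y\in Y}z_y^{m-1}$ in
\begin{equation}
\Bigg(\sum_{S\subseteq Y}b_{|S|}\prod_{y\in S}z_y\Bigg)^{-1},
\label{eq:gf}
\end{equation}
where $b_s$ is the sum of $(-1)^{\text{number of blocks}}$ over all partitions of an $s$-element set. Thus $b_0,b_1,b_2,\ldots=1,-1,0,1,1,-2,\ldots$.
\end{theorem}

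For $n=2$ and $n=3$, the function \eqref{eq:gf} is $(1-z_1-z_2)^{-1}$ and $(1-z_1-z_2-z_3+z_1z_2z_3)^{-1}$, respectively. This gives $A(2,m)=\binom{2m-2}{m-1}$ and the following counts, each including the true posterior.
\begin{center}
\begin{tabular}{c|rrrr}
 & $m=2$ & $m=3$ & $m=4$ & $m=5$\\ \hline
$n=2$ & 2 & 6 & 20 & 70\\
$n=3$ & 5 & 67 & 1109 & 20\,251
\end{tabular}
\end{center}
The upper left entry is the count in Example~6 of \citet{modrak}. In a generic model, changing the test quantity can change which wrong families pass, but never how many.

For $m=2$, an alignment is a partition of $Y$, so $A(n,2)$ is the Bell number $B_n$. There are never more than $B_n$ partial posteriors. Choosing a separate partition of $Y$ at each position $j$ shows that $A(n,m)\ge B_n^{m-1}$. Hence partial posteriors make up at most a fraction $B_n^{2-m}$ of the passing families in a generic model.

\subsection{The number of posterior draws}

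\begin{theorem}[Sharp threshold]
\label{th:draws}
In a finite model, fix $f$ and let $K=n(m-1)$.
\begin{enumerate}
\item If $M\ge K$, a family passes $M$-sample SBC if and only if it passes continuous SBC.
\item Suppose the $K$ cuts of $\post$ are distinct, as they are in a generic model. If $1\le M<K$, the families near $\post$ that pass $M$-sample SBC form a smooth manifold of dimension $K-M$.
\end{enumerate}
\end{theorem}

Each of the first $K$ draws removes one dimension of undetectable error near the truth. Further draws may improve power, but they exclude no additional family.

\subsection{Nearly uniform ranks}

A finite simulation cannot establish exact uniformity, so we also give quantitative versions of Theorem~\ref{th:class} and Corollary~\ref{co:distinct}.

\begin{theorem}[Stability]
\label{th:stable}
Let $\phi$ be a positive family in a finite model.
\begin{enumerate}
\item If the density of $R$ is at most $1+\varepsilon$, then one of the families $\psi$ listed in Theorem~\ref{th:count} satisfies
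\[
\E\,\frac{\big(\phi(\tilde\theta|y)-\psi(\tilde\theta|y)\big)^2}{\phi(\tilde\theta|y)\,\psi(\tilde\theta|y)}\le\varepsilon.
\]
\item Suppose the $K$ cuts of $\phi$ and the numbers $0,1$ are pairwise at least $\delta>0$ apart. If $|\Pr(R\le x)-x|\le\varepsilon$ for all $x\in[0,1]$, then the total variation distance between $\phi(\cdot|y)$ and $\post(\cdot|y)$ has mean at most $2K\varepsilon/\delta$.
\end{enumerate}
\end{theorem}

The first bound does not depend on $n$ or $m$. In the second, $\delta$ is determined by the computation being checked, so no knowledge of the true posterior is required.

\subsection{Several test quantities}

Call $f_1,\dots,f_k$ \emph{complete} for a model if only $\post$ passes SBC for all of them. Generically, completeness can be decided from the orderings alone.

\begin{definition}[Linked datasets]
Datasets $y\ne y'$ are \emph{linked} if there are partitions $G_1,\dots,G_r$ and $G'_1,\dots,G'_r$ of $\Theta$ into $r\ge2$ nonempty sets such that, for every $i$:
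\begin{itemize}
\item each $G_s$ is consecutive in the order given by $f_i(\cdot,y)$, and each $G'_s$ is consecutive in the order given by $f_i(\cdot,y')$;
\item the labels $s$ appear in the same sequence in these two orders.
\end{itemize}
\end{definition}

\begin{theorem}[Completeness criterion]
\label{th:several}
In a generic model, $f_1,\dots,f_k$ are complete if and only if no two datasets are linked.
\end{theorem}

If $n>(m!)^{k-1}$, two datasets have the same $k$ orderings up to a relabeling of $\Theta$, so they are linked. For a positive example with $k=2$, consider for each dataset the permutation that takes positions under $f_1$ to positions under $f_2$. Suppose these permutations are distinct and none maps an interval of size $2,\dots,m-1$ onto an interval. Any link would then use singletons and force two permutations to agree, so the pair is generically complete.

\citet{modrak} recommend the parameters and the likelihood as default test quantities. The criterion shows that this pair has a systematic gap.

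\begin{corollary}[Parameter and likelihood]
\label{co:lik}
In a generic model with $n\ge3$, suppose the likelihood of each dataset is one-to-one and unimodal in $\theta$, where monotone likelihoods count as unimodal. Then the parameter and the likelihood are not complete.
\end{corollary}

One surviving family pools the probability of an extreme parameter value over two datasets and keeps the correct conditional distribution on the other values.

\subsection{The data-averaged posterior}

\citet{modrak} leave a detailed comparison of SBC with \eqref{eq:dap} for future work. In generic finite models we can say exactly what \eqref{eq:dap} adds.

\begin{theorem}[Only partial posteriors pass both checks]
\label{th:dap}
In a generic model:
\begin{enumerate}
\item A family passes SBC for $f(\theta,y)=\theta$ and satisfies \eqref{eq:dap} if and only if it is a partial posterior. There are exactly $B_n$ such families.
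\item Add SBC for further test quantities $f_1,\dots,f_k$ to these two checks. Then only $\post$ passes if and only if, for all $y\ne y'$, some $f_i$ orders $\Theta$ differently at $y$ and at $y'$.
\end{enumerate}
\end{theorem}

So the $m-1$ linear equations in \eqref{eq:dap} reduce the count from $A(n,m)$ to $B_n$. In the setting of Corollary~\ref{co:lik}, they restore completeness whenever the $n$ likelihood orderings are distinct.

\section{Case studies}
\label{sec:cases}

Both case studies use a success probability with a uniform prior on $\{\frac14,\frac12,\frac34\}$ and the test quantity $\theta$. The calculations are exact.

\subsection{One Bernoulli trial - Case study 1}

With two datasets, an alignment matches $r-1$ cuts of one dataset with $r-1$ cuts of the other, in order. This divides $\Theta$ into groups $G_1,\dots,G_r$ for $y=0$ and $G'_1,\dots,G'_r$ for $y=1$. The divergence separates into terms for the group probabilities and terms for the distributions within groups. The projection therefore gives both $G_s$ and $G'_s$ the probability
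\[
\joint(0,G_s)+\joint(1,G'_s),
\]
and uses the true conditional posterior within each group.

For one Bernoulli trial, the rows of $12\joint$ are $(3,2,1)$ and $(1,2,3)$. The full list of passing families is:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
Equalities imposed & $\phi(\cdot|0)$ & $\phi(\cdot|1)$\\ \hline
none, or $a_1(0)=a_2(1)$ & $(\frac12,\frac13,\frac16)$ & $(\frac16,\frac13,\frac12)$\\
$a_1(0)=a_1(1)$ & $(\frac13,\frac49,\frac29)$ & $(\frac13,\frac4{15},\frac25)$\\
$a_2(0)=a_2(1)$ & $(\frac25,\frac4{15},\frac13)$ & $(\frac29,\frac49,\frac13)$\\
$a_2(0)=a_1(1)$ & $(\frac3{10},\frac15,\frac12)$ & $(\frac12,\frac15,\frac3{10})$\\
$a_1(0)=a_1(1)$ and $a_2(0)=a_2(1)$ & $(\frac13,\frac13,\frac13)$ & $(\frac13,\frac13,\frac13)$
\end{tabular}
\end{center}
The six alignments give five families, because the true posterior already satisfies one equality. The fourth family updates in the wrong direction: after a failure, it favors the largest success probability. Its ranks are nevertheless exactly uniform for every $M$.

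\subsection{Two Bernoulli trials - Case study 2}

With three datasets, simple pooling no longer gives every solution. Let $y\in\{0,1,2\}$ count the successes in two trials. The rows of $48\joint$ are $(9,4,1)$, $(6,8,6)$ and $(1,4,9)$. Impose $a_2(2)=a_1(1)=u$ and $a_1(0)=a_2(1)=v$. After optimizing the two free cuts, we must maximize
\[
11\log u+9\log(1-u)+8\log(v-u)+9\log v+11\log(1-v)
\]
over $0<u<v<1$. Symmetry and strict concavity give $v=1-u$. Stationarity then reads $48u^2-50u+11=0$, so $u=(25-\sqrt{97})/48$. The resulting passing family has rows
\[
(1-u,\ 4u/5,\ u/5),\qquad (u,\ 1-2u,\ u),\qquad (u/5,\ 4u/5,\ 1-u).
\]
Its probabilities are irrational although the model is rational. It cannot be obtained by adding, multiplying and dividing probabilities of events in the model.

\section{Conclusions}
\label{sec:conclusions}

\subsection{Choosing checks for discrete models}

In a finite model, an error can escape continuous SBC only if the computation returns the same cumulative probability for different datasets. When the computed probabilities are available, the gaps between their cuts are worth inspecting, since Theorem~\ref{th:stable} converts those gaps and the rank distribution into an error bound. For small test models, Theorems~\ref{th:draws} and~\ref{th:dap} support using at least $n(m-1)$ draws and also checking the data-averaged posterior, which needs no further fits.

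\subsection{Limitations}

We assume independent draws, positive posterior probabilities and finitely many values of the test quantity. Only Theorem~\ref{th:class} and its corollary cover infinite data spaces. Since $n$ counts possible datasets, the threshold $n(m-1)$ is often far too large to reach. The generic statements can fail for a particular structured model, although the finite list in Theorem~\ref{th:count} remains valid there. Finally, counting the passing families says nothing about how often a programming error would produce one.

\subsection{Implications for forecast evaluation}

The results apply to forecasts of an ordered categorical outcome from a covariate with finitely many values. For a generic joint distribution, Theorem~\ref{th:dap} says that every such forecast that is probabilistically and marginally calibrated is auto-calibrated. The discrete counterexample of \citet{resin} thus belongs to a null set of models. Almost every nearby model admits no counterexample, however the forecast is adjusted.

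\section*{Appendix A: Proofs}

Write $L(\phi)=-\E\log\ell_J(y)\in[0,\infty]$. It differs from $\KL(\phi)$ by the conditional entropy of $\tilde\theta$, a constant in $[0,\log m]$. We often omit the argument $y$.

For a positive family, $R$ is uniform on $[a_{J-1},a_J]$ given $(y,J)$. It therefore has the density
\begin{equation}
\rho(x)=\E\,\frac{\I[a_{J-1}\le x<a_J]}{\ell_J},
\label{eq:rho}
\end{equation}
and every Lipschitz function $h$ satisfies
\begin{equation}
\E\,\frac{h(a_J)-h(a_{J-1})}{\ell_J}=\E\,h'(R).
\label{eq:deriv}
\end{equation}

\begin{lemma}[Optimality implies uniform ranks]
\label{le:opt}
Let $\phi$ have cuts $a$ and finite $L$. Suppose that replacing $a$ by $g\circ a$ does not decrease $L$ for any increasing, piecewise linear bijection $g$ of $[0,1]$. Then $\phi$ passes SBC.
\end{lemma}

\begin{proof}
The family is positive, because $L$ is finite and all $p_j>0$. Fix $x\in[0,1]$ and put $h(s)=\min(s,x)-xs$. Then $h(0)=h(1)=0$ and $|h'|\le1$, so $g(s)=s+\eta h(s)$ is an allowed map for $|\eta|\le\frac12$. It multiplies $\ell_j$ by $1+\eta D_j$, where
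\[
D_j=\frac{h(a_j)-h(a_{j-1})}{\ell_j}\in[-1,1].
\]
The change in $L$ is $-\E\log(1+\eta D_J)$, which is differentiable in $\eta$ and minimal at zero. Hence, by \eqref{eq:deriv},
\[
0=\E D_J=\E h'(R)=\Pr(R\le x)-x.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:class}]
\emph{Part 1.} Let $F=F_f(\phi^0)$, and give $Z$ the product of $\marg$ and counting measure. Let $\mathcal C$ be the set of $a\in L^2(Z)$ that have a $\sigma(a^0)$-measurable version and satisfy $0\le a_1\le\dots\le a_{m-1}\le1$. This set is closed, bounded and convex, hence weakly compact. Its positive members are exactly the families in $F$.

The functional $L$ is convex on $\mathcal C$. Fatou's lemma, applied along almost everywhere convergent subsequences, shows that it is lower semicontinuous in norm. By convexity it is also weakly lower semicontinuous, so it attains its minimum. The minimum is finite, and therefore any minimizer is positive. Strict convexity of $-\log$, together with $p_j>0$, gives uniqueness. The maps in Lemma~\ref{le:opt} preserve $\mathcal C$, so the minimizer passes SBC.

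\emph{Part 2.} Condition \eqref{eq:int} implies that $\phi$ is positive and $L(\phi)<\infty$. It also makes
\[
\nu(B)=\E\,\frac{\I[a_{J-1}\in B]-\I[a_J\in B]}{\ell_J}
\]
a finite signed measure on $[0,1]$ with total mass zero. By \eqref{eq:rho}, $\nu([0,x])=\rho(x)$. This function is right-continuous and equals one almost everywhere, so it equals one on all of $[0,1)$. Thus $\nu=\delta_0-\delta_1$.

Let $\phi'\in F_f(\phi)$ have cuts $g\circ a$ and probabilities $\ell'_j$. The cuts of both families lie in $(0,1)$, so we may take $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Then
\[
\E\,\frac{\ell'_J}{\ell_J}=-\int g\,\mathrm d\nu=1.
\]
Jensen's inequality gives $L(\phi)-L(\phi')=\E\log(\ell'_J/\ell_J)\le0$. Hence $\phi=\Pi(F_f(\phi))$.

In a finite model, every positive family has finite $L$ and satisfies \eqref{eq:int}. Every passing family is positive, since $\ell_j(y)=0$ would give $R$ an atom.
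\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:distinct}]
An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse on that image \citep[Section~15.A]{kechris}. So every Borel function on $Z$ is a Borel function of $a$. In particular $\post\in F_f(\phi)$, and $\post$ is then the projection onto this flat.
\end{proof}

From now on the model is finite. Let $W$ be the open simplex of joint distributions $w$ on $Y\times\Theta$, and write $\Pi_w$ for the projection under $w$. Flats do not depend on $w$. There are finitely many of them over all test quantities, because there are finitely many orderings and alignments. The set $F_{\mathrm{all}}$ of all positive families is a flat for every test quantity, and $\Pi_w(F_{\mathrm{all}})=\post$.

We will use twice the fact that a real analytic function on $W$ either vanishes identically or has a closed null zero set.

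\begin{lemma}[Generic separation]
\label{le:generic}
For each flat $F$, the map $w\mapsto\Pi_w(F)$ is real analytic. In a generic model, distinct flats have distinct projections, even if they come from different test quantities.
\end{lemma}

\begin{proof}
A flat is an open convex subset of an affine space. The function $-\sum_{y,\theta} w(y,\theta)\log\phi(\theta|y)$ has a positive definite Hessian on that space, and $\Pi_w(F)$ is its unique critical point. The analytic implicit function theorem gives the first claim.

Let $F\ne F'$. After exchanging them if necessary, choose $\phi\in F\setminus F'$. For $w(y,\theta)=\phi(\theta|y)/n$, we have $\Pi_w(F)=\phi\ne\Pi_w(F')$. The two analytic maps therefore agree only on a closed null set. Take the union of these sets over the finitely many pairs of flats.
\end{proof}

In particular, in a generic model $\post$ lies in no flat other than $F_{\mathrm{all}}$. Its cuts are therefore distinct for every test quantity.

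\begin{proof}[Proof of Theorem~\ref{th:count}]
Theorem~\ref{th:class} gives the list of passing families. Different alignments give different flats, since $P$ is the finest partition into level sets that occurs in $F_f(P)$. Lemma~\ref{le:generic} now gives the generic count.

It remains to prove \eqref{eq:gf}. For a vector $d$ of nonnegative integers indexed by $Y$, consider the set $\{(y,j):1\le j\le d_y\}$. Let $\alpha(d)$ count its partitions into the level sets of a real function that is strictly increasing in $j$. Thus $\alpha(0)=1$ and $A(n,m)=\alpha(m-1,\dots,m-1)$. Put $\alpha(d)=0$ if some coordinate is negative.

Call a class \emph{initial} if it is contained in $Y\times\{1\}$. For $d\ne0$, each counted partition has an initial class, namely the class with the smallest value.

Let $\mathcal S$ be a collection of disjoint nonempty subsets of $Y$, with union $S$. Exactly $\alpha(d-\mathbf 1_S)$ of the counted partitions contain $B\times\{1\}$ as a class for every $B\in\mathcal S$. To see this, delete those classes and renumber the remaining positions. The inverse operation inserts them with distinct values below all the others.

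Now sum with the sign $(-1)^{|\mathcal S|}$. A partition with $r\ge1$ initial classes contributes $(1-1)^r=0$, so
\[
\sum_{S\subseteq Y}b_{|S|}\,\alpha(d-\mathbf 1_S)=\I[d=0].
\]
This says that \eqref{eq:gf} is the generating function of $\alpha$.
\end{proof}

The next proof uses the classical method of counting sign changes \citep{karlin}.

\begin{proof}[Proof of Theorem~\ref{th:draws}]
Random tie-breaking can be carried out by attaching an independent uniform variable to each draw. Attach $1-U$ to $\tilde\theta$. Given $(y,\tilde\theta,U)$, the sample rank is then binomial with parameters $M$ and $R$. The polynomials $\binom Mi x^i(1-x)^{M-i}$ each integrate to $1/(M+1)$ and span the polynomials of degree at most $M$. Hence $M$-sample SBC is equivalent to
\begin{equation}
\E R^k=\frac1{k+1},\qquad k=1,\dots,M.
\label{eq:moments}
\end{equation}

\emph{Part 1.} Uniformity of $R$ implies \eqref{eq:moments}. Conversely, assume \eqref{eq:moments} with $M\ge K$. We do not assume that $\phi$ is positive. Sort its cuts with multiplicity as
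\[
0=x_0\le x_1\le\dots\le x_K\le x_{K+1}=1.
\]
The law of $R$ consists of a density $\rho$ that is constant on each $(x_i,x_{i+1})$, and possibly atoms. An atom arises only from some $\ell_j(y)=0$, so it lies at a point with $x_i=x_{i+1}$.

For $0\le i\le K$, put $s_i=-1$ if $x_i<x_{i+1}$ and $\rho<1$ on that interval, and put $s_i=1$ otherwise. Define
\[
T(x)=s_K\prod_{1\le i\le K:\ s_{i-1}\ne s_i}(x-x_i).
\]
This nonzero polynomial has degree at most $K$ and satisfies $s_iT\ge0$ on $[x_i,x_{i+1}]$. In particular, it is nonnegative at every atom. Therefore
\[
0=\E T(R)-\int_0^1T(x)\,\mathrm dx\ \ge\ \int_0^1|T(x)|\,|\rho(x)-1|\,\mathrm dx.
\]
So $\rho=1$ almost everywhere, which leaves no mass for atoms.

\emph{Part 2.} Use the cuts as coordinates, and consider the polynomial map $a\mapsto(\E R^k)_{k=1}^K$. We show that its derivative at $\post$ is invertible.

Take a nonzero direction $v\in\mathbb R^Z$. Let $v_y(x)$ be the piecewise linear function that equals $v(y,j)$ at the true cut $a_j(y)$ and vanishes at $0$ and $1$. Moving the cuts in direction $v$ changes $R$ at the rate $v_y(R)$. At $\post$, the rank $R$ is uniform given $y$. The directional derivative of $\E R^k$ is thus
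\[
k\int_0^1x^{k-1}H(x)\,\mathrm dx,\qquad H=\sum_y\marg(y)\,v_y.
\]
Some $v_y$ is nonzero, so its slope changes at one of its cuts. No other dataset has that cut, and hence $H\ne0$. The function $H$ is continuous and piecewise linear, has at most $K$ interior knots, and vanishes at both endpoints. It therefore changes sign at most $K-1$ times. A polynomial $T$ of degree at most $K-1$ with matching signs has $\int TH>0$. So the $K$ directional derivatives cannot all vanish.

The Jacobian is invertible, and in particular its first $M$ rows are independent. The implicit function theorem applied to \eqref{eq:moments} gives a manifold of dimension $K-M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stable}]
\emph{Part 1.} Consider the families with cuts $g\circ a$, where $g:[0,1]\to[0,1]$ is nondecreasing and fixes both endpoints. Only finitely many values of $g$ matter, so we may take it to be continuous and piecewise linear. These families form a compact convex set containing $\phi$. Let $\psi$ minimize $L$ on this set. It is positive and passes SBC by Lemma~\ref{le:opt}.

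Evaluate both families at $(\tilde\theta,y)$. The derivative of $L$ at $\psi$ in the direction of $\phi$ is nonnegative, which gives $\E[\phi/\psi]\le1$. If $\psi$ has cuts $g\circ a$, then \eqref{eq:deriv} gives
\[
\E[\psi/\phi]=\int_0^1g'(x)\rho(x)\,\mathrm dx\le1+\varepsilon.
\]
Add these two bounds and subtract two.

\emph{Part 2.} The density $\rho$ is constant between consecutive cuts, so $|\rho-1|\le2\varepsilon/\delta$ on $[0,1)$. Put $I_j(y)=\marg(y)p_j(y)/\ell_j(y)$. Since the cuts are distinct, the jump of $\rho$ at $a_j(y)$ is $I_{j+1}(y)-I_j(y)$. Its absolute value is at most $4\varepsilon/\delta$.

Now $\marg(y)=\sum_j\ell_j(y)I_j(y)$ is a weighted average of the $I_j(y)$, so $|I_j(y)-\marg(y)|\le4(m-1)\varepsilon/\delta$. The mean total variation distance is
\[
\frac12\sum_{y,j}\marg(y)\,|p_j(y)-\ell_j(y)|
=\frac12\sum_{y,j}\ell_j(y)\,|I_j(y)-\marg(y)|\le\frac{2K\varepsilon}{\delta}.\qedhere
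\]
\end{proof}

To compare test quantities, we need to know when they share a flat. Fix $F=F_f(P)$ and datasets $y\ne y'$. Each class of $P$ contains at most one cut from each dataset. The classes that meet both $y$ and $y'$ occur in the same order for the two datasets, because cuts increase strictly with $j$. If there are $r-1$ such classes, they divide $\Theta$ into consecutive groups $G_1,\dots,G_r$ under $f(\cdot,y)$ and $G'_1,\dots,G'_r$ under $f(\cdot,y')$.

\begin{lemma}[A flat determines its groups]
\label{le:groups}
The unordered collection of pairs $(G_s,G'_s)$ depends only on $F$, $y$ and $y'$. It does not depend on the test quantity used to represent $F$.
\end{lemma}

\begin{proof}
Let $V$ be the space of pairs of functions $u,u':\Theta\to\mathbb R$ such that
\[
\sum_\theta u(\theta)\phi(\theta|y)=\sum_\theta u'(\theta)\phi(\theta|y')\quad\text{for all }\phi\in F.
\]
This definition does not involve $f$. To compute $V$, list the values of $u$ in the order of $f(\cdot,y)$ and those of $u'$ in the order of $f(\cdot,y')$. Summation by parts gives
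\[
\sum_{j=1}^m u_j\ell_j(y)=u_m-\sum_{j=1}^{m-1}(u_{j+1}-u_j)a_j(y),
\]
and likewise for $u'$. On $F$, the values of the classes of $P$ range over a nonempty open subset of $\mathbb R^P$. Comparing coefficients shows that $(u,u')\in V$ exactly when $u_m=u'_m$, the increments agree at matched cuts, and all other increments vanish. Equivalently, for each $s$, the function $u$ on $G_s$ and the function $u'$ on $G'_s$ take one common value. These $r$ values are arbitrary, so $V$ determines the pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:several}]
By Theorem~\ref{th:count} and Lemma~\ref{le:generic}, the families passing all $k$ checks in a generic model are the projections onto flats common to $f_1,\dots,f_k$. Completeness thus fails exactly when there is a common flat $F\ne F_{\mathrm{all}}$.

Such a flat equates cuts of some datasets $y\ne y'$, so this pair has $r\ge2$ groups. By Lemma~\ref{le:groups}, all the $f_i$ give the same pairs $(G_s,G'_s)$. For each $f_i$, the groups are consecutive and the paired groups occur in the same sequence. Hence $y$ and $y'$ are linked.

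Conversely, suppose that they are linked, and let
\[
F=\{\phi\in F_{\mathrm{all}}:\ \phi(G_s|y)=\phi(G'_s|y')\text{ for all }s\}.
\]
For each $f_i$, these equations say that the $r-1$ cuts between groups at $y$ equal the corresponding cuts at $y'$. The other cuts can be chosen without further equalities. So $F$ is a flat of every $f_i$, and $F\ne F_{\mathrm{all}}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:lik}]
Each likelihood attains its minimum at $1$ or $m$. Since $n\ge3$, two datasets have the same minimizer $\theta_0$. They are linked by $G_1=G'_1=\{\theta_0\}$ and $G_2=G'_2=\Theta\setminus\{\theta_0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dap}]
Let $f(\theta,y)=\theta$. For a statistic $t$, let $F_t$ consist of the positive families that depend on $y$ only through $t(y)$. It is a flat of $f$, and its projection is the partial posterior given $t$. That family passes SBC by Theorem~\ref{th:class} and satisfies \eqref{eq:dap} by the law of total probability. There are $B_n$ such flats, and their projections are generically distinct.

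\emph{Part 1.} We must show that the projection onto any other flat generically violates \eqref{eq:dap}. Define the discrepancy
\[
\Delta_j(w,\phi)=\sum_{z\in Y}\Big(\sum_{i=1}^m w(z,i)\Big)\phi(j|z)-\sum_{z\in Y}w(z,j),
\]
which is linear in $w$ for fixed $\phi$. For $F=F_f(P)$, the function $w\mapsto\Delta(w,\Pi_w(F))$ is analytic. It suffices to prove that if this function vanishes identically, then $F=F_t$ for some $t$.

Choose $\phi$ whose cuts have exactly the level sets $P$. Suppose $a_i(y)=a_{i'}(y')=c$ with $y\ne y'$, so that $0<c<1$. Define two joint distributions by
\begin{align*}
w^0(z,j)&=\phi(j|z)/n,\\
w^1(z,j)&=\I[z=y,\ j\le i]\,\phi(j|y)+\I[z=y',\ j>i']\,\phi(j|y').
\end{align*}
The second has total mass $c+(1-c)=1$.

The rank of $\phi$ is uniform under $w^0$, for which $\phi$ is the true posterior. It is also uniform under $w^1$: dataset $y$ contributes density one on $(0,c)$, and dataset $y'$ contributes density one on $(c,1)$. Hence $\phi$ passes SBC under $w=(w^0+w^1)/2\in W$. Theorem~\ref{th:class} gives $\phi=\Pi_w(F)$, so $\Delta(w,\phi)=0$. Since $\Delta(w^0,\phi)=0$, linearity gives $\Delta(w^1,\phi)=0$. Written out, this is
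\[
c\,\phi(j|y)+(1-c)\,\phi(j|y')=\I[j\le i]\,\phi(j|y)+\I[j>i']\,\phi(j|y')
\]
for all $j$, or equivalently
\[
\big(\I[j\le i]-c\big)\,\phi(j|y)=\big(\I[j\le i']-c\big)\,\phi(j|y').
\]
The left side is positive exactly for $j\le i$, and the right side exactly for $j\le i'$. Thus $i=i'$. Cancelling the nonzero factors gives $\phi(\cdot|y)=\phi(\cdot|y')$.

So two cuts of $\phi$ coincide precisely when they have the same position and their datasets receive the same distribution. This means $F=F_t$ for $t(y)=\phi(\cdot|y)$.

\emph{Part 2.} By Theorem~\ref{th:count} and Lemma~\ref{le:generic}, in a generic model $\Pi(F_t)$ passes SBC for $f_i$ exactly when $F_t$ is a flat of $f_i$. Suppose this holds for all $i$ and that $t(y)=t(y')$ for some $y\ne y'$. The groups of $F_t$ for this pair are $(\{\theta\},\{\theta\})$, $\theta\in\Theta$. By Lemma~\ref{le:groups}, every $f_i$ orders $\Theta$ in the same way at $y$ and $y'$.

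Conversely, if two datasets have the same ordering under every $f_i$, let $t$ merge only those two. Then $F_t\ne F_{\mathrm{all}}$ is a flat of every $f_i$. Its projection is a wrong family that passes all the checks.
\end{proof}

\section*{Appendix B: Examples showing that the hypotheses are needed}

\begin{example}[Integrability]
\label{ex:cantor}
Take $m=3$ and $f(\theta,y)=\theta$. Let the countable set $Y$ index the open intervals $(u_y,v_y)$ removed in constructing the middle-thirds Cantor set. Choose $\beta_y>0$ with $\sum_y\beta_y=\frac12$, and define
\[
\joint(y,\cdot)=\Big(\beta_yu_y,\ \big(\tfrac12+\beta_y\big)(v_y-u_y),\ \beta_y(1-v_y)\Big).
\]
These probabilities sum to one, because the removed intervals have total length one. Let $\phi$ have the cuts $u_y,v_y$. By \eqref{eq:rho},
\[
\rho(x)=\sum_y\beta_y+\frac12\sum_y\I[u_y\le x<v_y]=1\quad\text{almost everywhere}.
\]
So $\phi$ passes SBC, and all its cuts are distinct. Yet it is wrong for every dataset, since $\joint(y,\cdot)$ is not proportional to $\phi(\cdot|y)$. Here $\E[1/\phi(\tilde\theta|y)]=\sum_y(\frac12+3\beta_y)=\infty$. Thus \eqref{eq:int} cannot be dropped from Theorem~\ref{th:class} or Corollary~\ref{co:distinct}.
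\end{example}

\begin{example}[Genericity]
This is Example~2.4(b) of \citet{resin} in our notation. Take three equally likely datasets, indexed by rows, with
\[
\post=\frac1{10}\begin{pmatrix}5&1&4\\1&8&1\\4&1&5\end{pmatrix},
\qquad
\phi=\frac14\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix}.
\]
Both matrices have unit column sums, so \eqref{eq:dap} holds. For the test quantity $\theta$, formula \eqref{eq:rho} gives $\rho=\frac13(1+\frac25+\frac85)=1$ on each quarter of $[0,1]$. A partial posterior with three distinct rows would have to equal $\post$, so $\phi$ is not a partial posterior. The exceptional set in Theorem~\ref{th:dap} is therefore nonempty for $n=m=3$.
\end{example}

\end{document}
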